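\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\sL}{\mathsf{L}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bh}{\mathbf{h}}

\title{Sharp Error Estimates for an Augmented High Order Compact Solver for Variable-Coefficient Biharmonic Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Pan, Qian and Wang recently introduced an augmented high order compact (HOC) difference solver for clamped biharmonic problems. For $\Delta^2u=f$ they obtained a maximum-norm error of order $h^{7/2}$, assuming an unproved bound of the same order for the augmented boundary variable. We prove that bound and raise the order of the maximum-norm error to four. Our analysis covers $-\Delta(\alpha\Delta u)+\beta\Delta u=f$, $\alpha>0$, on a rectangle or a box with any choice of clamped faces. It requires uniqueness for the continuous problem, $u\in C^6$ and $\alpha,\beta,f\in C^4$ up to the boundary, and sufficiently fine grids of bounded aspect ratio. In discrete $L^2$ norms, the error is $O(h^4|\log h|^{1/2})$ for $\alpha\Delta u$ and $O(h^{7/2})$ for the augmented variable. A polynomial solution attains all three rates. One more grid layer in the boundary formula removes the logarithm. If the Dirichlet problem for $-\Delta+\beta/\alpha$ is also uniquely solvable, then GMRES with an explicit preconditioner converges at a mesh-independent rate. For constant coefficients the total cost is then $O(n\log n)$ on $n$ grid points.
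\end{abstract}

\noindent\textbf{Highlights} (under the assumptions listed in the abstract)
\begin{itemize}
\item The augmented HOC scheme is fourth-order accurate in the maximum norm, with no hypothesis on the discrete solution.
\item Variable coefficients and fully clamped boundaries are covered in 2D and 3D.
\item The orders obtained for the three unknowns are sharp.
\item The preconditioned Schur complement iteration has a mesh-independent rate.
\end{itemize}

\section{Introduction}

Clamped plates and slow viscous flows lead to fourth-order elliptic equations in which both the solution and its normal derivative are prescribed on the boundary. Such problems have no maximum principle in general. Stability of a high order difference scheme therefore depends on the details of its boundary closure, particularly where two clamped faces meet. Existing analyses fall into two groups, according to whether the equation is discretized directly or is first split into two second-order equations.

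In the first group, the theory is well developed for the standard second-order scheme; see \cite{JS}. M\"uller, Schweiger and S\"uli \cite{MSS} proved optimal discrete $H^2$ estimates for it on cubes, by measuring the boundary residual in a discrete $H^{1/2}$ norm and lifting it into the domain. Compact schemes of Stephenson type and their fast solution on rectangles are treated in \cite{BCF}.

In the second group, the Laplacian of the solution is a second unknown, whose boundary values must be recovered. Glowinski and Pironneau \cite{GP} reduced this task to an equation on the boundary. Fast solvers and preconditioners for boundary equations of this kind were developed by Bj{\o}rstad \cite{Bjorstad}, Peisker \cite{Peisker}, and Zhang and Xu \cite{ZX}. A classical high order closure is the one-sided formula of Briley \cite{Briley}. Wang and Liu \cite{WL} and Wang, Liu and Johnston \cite{WLJ} proved stability and convergence of fourth-order compact schemes with this formula for two-dimensional unsteady flows. For $\Delta^2u=f$ with a different, compact closure, Pan, Li, Li and Fu \cite[Theorems 1 and 2]{PLLF} state fourth-order bounds for $u$ in the maximum norm and for $\Delta u$ in $L^2$. We found no proof of these statements in the arXiv version.

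The work closest to ours is that of Li, Pan, Qian and Wang \cite{LPQW}. Their solver combines compact stencils, Briley's formula and a matrix-free Schur complement iteration, and it has been run on $1024^3$ grids. Their Theorem~1 concerns $\Delta^2u=f$. It gives a maximum-norm error $O(h^{7/2})$ \emph{provided that} the augmented variable has a discrete $L^2$ error $O(h^{7/2})$. They leave open both this hypothesis and the fourth order seen in their experiments. Their complexity estimate is also conditional, since it assumes bounded iteration counts.

We analyze the same scheme, for variable coefficients and any set of clamped faces of a rectangle or a box. We assume that the continuous problem has a unique solution $u\in C^6(\overline\Omega)$, that the coefficients and the load belong to $C^4(\overline\Omega)$, and that the grids are fine and of bounded aspect ratio. The results are the following.
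\begin{itemize}
\item The scheme is uniquely solvable, the hypothesis of \cite{LPQW} holds, and the maximum-norm error is $O(h^4)$. The auxiliary variable has $L^2$ error $O(h^4|\log h|^{1/2})$ (Theorem~\ref{thm-main}).
\item None of the three rates can be improved (Theorem~\ref{thm-sharp}). In particular, fourth order for $u$ cannot be reached by first proving fourth order for the augmented variable in $L^2$. A slightly wider closure removes the logarithm (Corollary~\ref{cor-wide}).
\item If the second-order subproblems are also well posed, preconditioned GMRES converges at a rate independent of $h$ (Theorem~\ref{thm-gmres}).
\end{itemize}

The main new ingredient is an algebraic identity for the compact operators (Lemma~\ref{lem-key}). It supplies a positive weight on the faces for which the boundary equation is coercive up to lower-order terms. The identity also holds in three dimensions, where the compact averaging operator is not uniformly positive. Several other ideas are borrowed. Rewriting Briley's formula through second differences follows \cite{WL,WLJ}, and the use of a discrete lifting is in the spirit of \cite{MSS}. Lower-order terms are removed by compactness, as in Schatz \cite{Schatz}. Stability is extended to neighboring Sobolev indices by the argument of Shneiberg \cite{Shneiberg}.

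Section~2 recalls the scheme and puts it in operator form. Section~3 proves the error estimates. Section~4 treats their sharpness and the cost of the solver, and Section~5 concludes. Three auxiliary lemmas are proved in the appendix.

\section{The augmented HOC solver}

Let $\Omega=\prod_{i=1}^d(0,\ell_i)$ with $d\in\{2,3\}$, and let $\Gamma$ be a union of faces of $\Omega$. For $d=2$, a face means a side. Consider
\begin{equation}\label{eq-pde}
\begin{gathered}
-\Delta(\alpha\Delta u)+\beta\Delta u=f\quad\text{in }\Omega,\\
u=g_D\ \text{on }\partial\Omega,\qquad \partial_nu=g_N\ \text{on }\Gamma,\qquad \Delta u=g_L\ \text{on }\partial\Omega\setminus\Gamma,
\end{gathered}
\end{equation}
where $\alpha,\beta\in C^4(\overline\Omega)$, $\alpha>0$ on $\overline\Omega$, and $n$ is the outward normal. Put $\mathcal V=\{w\in H^2(\Omega)\cap H^1_0(\Omega):\partial_nw=0\text{ on }\Gamma\}$. We assume uniqueness of weak solutions:
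\begin{equation}\label{H}
w\in\mathcal V,\quad \int_\Omega(\alpha\Delta w\,\Delta\phi-\beta\Delta w\,\phi)=0\ \ \text{for all }\phi\in\mathcal V\quad\Longrightarrow\quad w=0.\tag{H}
\end{equation}
Since $-\int\beta w\Delta w=\int(\beta|\nabla w|^2-\frac12w^2\Delta\beta)$, condition \eqref{H} holds for every $\alpha$ and $\Gamma$ if $\beta\ge0$ and $\Delta\beta\le0$. This includes $\beta=0$ and every nonnegative affine $\beta$. For $\alpha=1$ and $\beta=-k^2$, it holds unless $k^2$ is a buckling eigenvalue.

We use uniform grids with steps $h_i=\ell_i/N_i$, $N_i\ge7$. We set $h=\max_ih_i$ and assume $h\le\rho\min_ih_i$ for a fixed $\rho$. Unless stated otherwise, the positive constants $c,C,h_0$ depend only on $\Omega,\Gamma,\alpha,\beta,\rho$.

\subsection{Augmented method}

With $a=1/\alpha$, $b=\beta/\alpha$ and $v=\alpha\Delta u$, equation \eqref{eq-pde} becomes
\[
\Delta u=av,\qquad -\Delta v+bv=f .
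\]
The data determine $v$ on $\partial\Omega\setminus\Gamma$. They also determine it where two faces meet, because each coordinate direction is tangent to one of these faces. The remaining boundary values $q=v|_\Gamma$ form the augmented variable.

\subsection{HOC finite difference discretization}

Let $D_j$ be the centered second difference quotient in $x_j$, and set
\[
M=I+\frac1{12}\sum_jh_j^2D_j,\qquad M_i=I+\frac1{12}\sum_{j\ne i}h_j^2D_j,\qquad L_h=\sum_iM_iD_i .
\]
Thus $L_h$ is the usual compact 9-point or 19-point Laplacian.\footnote{The prefactor $1/2$ of the three-dimensional stencil displayed in \cite{LPQW} has to be read as $1/12$. In two dimensions, $L_h$ is the stencil used in the appendix of \cite{LPQW}.} Let $\Gamma_h$ be the set of nodes in the relative interiors of the faces of $\Gamma$. When we work on a face $F$, the index $i$ denotes its normal direction, and $\Phi_m$ denotes the values of a grid function $\Phi$ at distance $mh_i$ from $F$.

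The scheme of \cite{LPQW} is
\begin{align}
L_hU&=M(aV),\qquad -L_hV+M(bV)=Mf &&\text{at interior nodes},\label{eq-int}\\
aQ&=\frac1{h_i^2}\Big(-\frac{85}{18}U_0+6U_1-\frac32U_2+\frac29U_3\Big)+\frac{11}{3h_i}g_N+\sum_{j\ne i}\partial_j^2g_D&&\text{on }\Gamma_h.\label{eq-briley}
\end{align}
Here $U=g_D$ at all boundary nodes, $V=Q$ on $\Gamma_h$, and $V=v$ at the other boundary nodes.

\subsection{Operator form of the discrete system}

Let $\mathcal H$ be the space of functions on the interior nodes, extended by zero. Its inner product $(\cdot,\cdot)$ has weight $h_1\cdots h_d$. Let $\mathcal G$ be the space of functions on $\Gamma_h$, extended by zero to the edges of each face. Its inner product $\langle\cdot,\cdot\rangle$ has weight $\prod_{j\neq i}h_j$ on $F$. We write $\bh$ for multiplication by $h_i$ on $F$.

Let $A_j=-D_j$ with zero boundary values, and $A=\sum_jA_j$. For $j\ne i$ the operator $A_j$ also acts on $F$, and we put $\Lambda=(\sum_{j\ne i}A_j)^{1/2}$ there. Define
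\[
\|\Phi\|_t^2=(A^t\Phi,\Phi),\qquad |Q|_t^2=\langle\Lambda^{2t}Q,Q\rangle .
\]
So $\|\cdot\|_0$ and $|\cdot|_0$ are the discrete $L^2$ norms, and $\|\cdot\|_1$ is the $L^2$ norm of the discrete gradient. The maximum norm is denoted by $\|\cdot\|_\infty$. The functions
\[
e_k=\prod_j\sqrt{2/\ell_j}\,\sin(\pi k_jx_j/\ell_j),\qquad 1\le k_j<N_j,
\]
form an orthonormal basis of $\mathcal H$. The eigenvalue of $A_j$ on $e_k$ is $(2/h_j)^2\sin^2(\pi k_j/2N_j)$, which is comparable to $k_j^2$. The same holds on faces. Consequently, for bounded indices,
\begin{equation}\label{eq-inverse}
\|\Phi\|_t\le C\|\Phi\|_{t'}\le Ch^{t-t'}\|\Phi\|_t\quad(t\le t'),\qquad t\mapsto\log\|\Phi\|_t\ \text{is convex},
\end{equation}
and likewise for $|\cdot|_t$. The Cauchy--Schwarz inequality in this basis gives $\|\Phi\|_\infty\le C_t\|\Phi\|_t$ for $t>d/2$.

Put $\tau_j=h_j^2A_j/12$, so that $0<\tau_j<1/3$, and define the commuting symmetric operators
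\begin{gather*}
\sM=I-\sum_j\tau_j,\qquad \sM_i=\sM+\tau_i,\qquad \sL=\sum_i\sM_iA_i,\\
T_i=\sM_i-\frac{h_i^2}{12}\sum_{j\ne i}A_j,\qquad P_i=\sM_i^2+\frac{h_i^2}{12}\sum_{j\ne i}\tau_jA_j .
\end{gather*}
Since $d\le3$, we have $\sM\ge0$, $\sM_i\ge1/3$ and $A/3\le\sL\le A$. The operators $T_i$ and $P_i$ do not involve $A_i$. They therefore define operators $T$ and $P$ on $\mathcal G$, face by face. Both commute with $\Lambda$ and are uniformly bounded, and $P\ge1/9$. Hence
\[
[Q]^2:=\langle\bh PQ,Q\rangle\quad\text{satisfies}\quad ch|Q|_0^2\le[Q]^2\le Ch|Q|_0^2 .
\]

Define $\gamma_m:\mathcal H\to\mathcal G$ by $\gamma_m\Phi=\Phi_m/h_i$ on $F$, and let $\gamma=\gamma_1$. The adjoint $\gamma^*$ places $Q/h_i^2$ on the layer next to $F$ and sums over the faces. For $V\in\mathcal H$ and $Q\in\mathcal G$, let $\overline V$ equal $V$ at interior nodes, $Q$ on $\Gamma_h$, and zero at all other nodes. Reading off the stencils gives
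\begin{equation}\label{eq-split}
M\overline V=\sM V+\tfrac1{12}\gamma^*\bh^2Q,\qquad L_h\overline V=-\sL V+\gamma^*TQ .
\end{equation}
The boundary formula enters through $B=6\gamma_1-\frac32\gamma_2+\frac29\gamma_3$. Expanding second differences shows that
\begin{equation}\label{eq-B}
B=c_0\gamma+\bh R,\qquad R\Phi=\sum_{m=1}^3c_m(A_i\Phi)_m,\qquad c_0\ge\frac{11}3,\qquad \sum_{m=1}^3c_m^2\le3,
\end{equation}
with $(c_0,c_1,c_2,c_3)=(\frac{11}3,\frac{19}{18},-\frac29,0)$. The stability proof uses no other property of $B$.

Moving the known data to the right-hand side, we write \eqref{eq-int}--\eqref{eq-briley} as a square system for $\xi=(U,V,Q)\in\mathcal H\times\mathcal H\times\mathcal G$. Its matrix is
\begin{equation}\label{eq-A}
\cA\xi=\Big(-\sL U-M(a\overline V),\ \ -L_h\overline V+M(b\overline V),\ \ \bh aQ-BU\Big).
\end{equation}
We measure unknowns and right-hand sides in the norms
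\[
\|\xi\|_{X_s}^2=\|U\|_{s+2}^2+\|V\|_s^2+|Q|_{s-1/2}^2,\qquad
\|r\|_{Y_s}^2=\|r_1\|_s^2+\|r_2\|_{s-2}^2+|r_3|_{s+1/2}^2 .
\]

In three dimensions $\sM$ is not uniformly positive, and $T$ is in general indefinite. The next lemma shows that they combine into the positive operator $P$.

\begin{lemma}\label{lem-key}
For all $V,\Phi\in\mathcal H$ and $Q\in\mathcal G$,
\begin{equation}\label{eq-key}
\sL M\overline V+\sM L_h\overline V=\gamma^*PQ,\qquad [R\Phi]^2\le3\|\sL\Phi\|_0^2 .
\end{equation}
\end{lemma}

\begin{proof}
Using $\sM_j=\sM+\tau_j$, we compute
\[
\frac{h_i^2}{12}\sL+\sM T_i=(\tau_i+\sM)\sM_i+\frac{h_i^2}{12}\sum_{j\ne i}(\sM_j-\sM)A_j=P_i .
\]
Insert \eqref{eq-split} into the left side of the first claim. The terms with $V$ cancel. The contribution of a face $F$ to $\gamma^*$ commutes with $A_j$ for $j\neq i$, so the remaining terms add up to $\gamma^*PQ$.

Next, $\tau_i\le\sM_i$ gives
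\[
\sum_iP_iA_i^2=\sum_i(\sM_iA_i)^2+\sum_{i\ne j}\tau_iA_i\,\tau_jA_j\le\sL^2 .
\]
The first three layers next to two opposite faces are disjoint. By the Cauchy--Schwarz inequality and \eqref{eq-B}, $[R\Phi]^2\le3\sum_i(P_iA_i\Phi,A_i\Phi)\le3\|\sL\Phi\|_0^2$.
\end{proof}

\section{Convergence analysis}

Let $E^u=u-U$ and $E^v=v-V$ at the interior nodes, and $E^q=q-Q$ on $\Gamma_h$. The main result is the following.

\begin{theorem}\label{thm-main}
Assume \eqref{H}. Let $u\in C^6(\overline\Omega)$ solve \eqref{eq-pde} with $f\in C^4(\overline\Omega)$, and put $\cN=\|u\|_{C^6}+\|f\|_{C^4}$. For $h\le h_0$ the scheme \eqref{eq-int}--\eqref{eq-briley} has a unique solution, and
\begin{align}
\|E^u\|_\infty+\|E^u\|_1&\le Ch^4\cN,\label{eq-u}\\
\|E^u\|_2+\|E^v\|_0&\le Ch^4|\log h|^{1/2}\cN,\label{eq-v}\\
|E^q|_0&\le Ch^{7/2}\cN.\label{eq-q}
\end{align}
\end{theorem}

Estimate \eqref{eq-q} is the hypothesis of \cite[Theorem 1]{LPQW}, and \eqref{eq-u} improves its conclusion. Remark~\ref{rem-f} shows that the assumption on $f$ cannot be dropped.

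The proof rests on two lemmas. The first gives stability on an interval of Sobolev indices, and the three estimates will come from three different indices.

\begin{lemma}[Stability]\label{lem-stab}
Assume \eqref{H}. There is $s_0\in(0,1/8]$, depending only on $\Omega,\Gamma,\alpha,\beta,\rho$, such that
\[
\|\xi\|_{X_s}\le C\|\cA\xi\|_{Y_s}\qquad\text{for all }\xi,\quad |s|\le s_0,\quad h\le h_0 .
\]
\end{lemma}

\begin{lemma}[Consistency]\label{lem-cons}
Let $u,f,\cN$ be as in Theorem~\ref{thm-main}, and let $(U,V,Q)$ solve the scheme. Then $(r_1,r_2,r_3)=\cA(E^u,E^v,E^q)$ satisfies
\[
\|r_1\|_0+\|r_2\|_{-2}\le Ch^4\cN,\qquad \max_{\Gamma_h}\Big|r_3-\frac{\bh^4}{10}\,\partial_n^5u\Big|\le Ch^5\cN .
\]
\end{lemma}

We also need three facts about the discrete norms, which are proved in the appendix.

\begin{lemma}\label{lem-trace}
For $|s|\le1/4$ and $1\le m\le4$,
\[
|\gamma_m\Phi|_{s+1/2}\le C\|\Phi\|_{s+2},\qquad \|\gamma^*Q\|_{s-2}\le C|Q|_{s-1/2}.
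\]
For $g\in C^1(\overline\Omega)$ and $|t|\le1$, multiplication by $g$ has norm at most $C\|g\|_{C^1}$ for both $\|\cdot\|_t$ and $|\cdot|_t$.
\end{lemma}

\begin{lemma}\label{lem-sep}
For every $Q\in\mathcal G$, $\ |Q|_{-1/2}\le C\big(\|\gamma^*Q\|_{-2}+h^{1/2}|Q|_0\big)$.
\end{lemma}

\begin{lemma}\label{lem-face}
Let $\psi$ have $C^1$ norm at most $1$ on each closed face of $\Gamma$. For $0<s\le1/4$, its restriction to $\Gamma_h$ satisfies
\[
|\psi|_{1/2-s}\le C_s,\qquad |\psi|_{1/2}\le C|\log h|^{1/2},\qquad |\psi|_{1/2+s}\le C_sh^{-s}.
\]
\end{lemma}

Let $|s|\le1/4$ and $g\in\{1,a,b\}$. Lemma~\ref{lem-trace}, \eqref{eq-inverse} and \eqref{eq-split} give
\begin{equation}\label{eq-Mbound}
\|M(g\overline V)\|_s\le\|gV\|_s+Ch^{-2}\|\gamma^*\bh^2gQ\|_{s-2}\le C\big(\|V\|_s+|Q|_{s-1/2}\big).
\end{equation}
In the same way, $\|\gamma^*TQ\|_{s-2}+|\bh aQ|_{s+1/2}\le C|Q|_{s-1/2}$ and $|BU|_{s+1/2}\le C\|U\|_{s+2}$. Therefore
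\begin{equation}\label{eq-bounded}
\|\cA\xi\|_{Y_s}\le C\|\xi\|_{X_s},\qquad |s|\le1/4 .
\end{equation}

\subsection{Energy estimate}

\begin{lemma}\label{lem-garding}
For $h\le h_0$, every $\xi=(U,V,Q)$ with $\cA\xi=(r_1,r_2,r_3)$ satisfies
\[
c\|\xi\|_{X_0}^2\le\langle r_3,PQ\rangle+C\big(\|r_1\|_0^2+\|r_2\|_{-2}^2+\|U\|_0^2\big).
\]
\end{lemma}

\begin{proof}
Put
\[
X=\|\xi\|_{X_0},\qquad Z=\|r_1\|_0+\|r_2\|_{-2}+\|U\|_1+hX,\qquad W=M\overline V .
\]
By \eqref{eq-inverse}, \eqref{eq-Mbound} and \eqref{eq-bounded},
\begin{equation}\label{eq-size}
Z+\|W\|_0+h^{1/2}|Q|_0+h^{1/2}|RU|_0\le CX .
\end{equation}
Let $\sigma=\sqrt\alpha$, and set $\widetilde U=\sigma U$, $\widetilde W=W/\sigma$ and $\widetilde Q=Q/\sigma$.

\emph{Step 1: commutators.} The stencils of $M$ and $P$ have bounded width and bounded entries. Hence, for $g\in\{a,b\}$,
\begin{equation}\label{eq-comm1}
\|M(g\overline V)-gW\|_0+h^{1/2}|P\widetilde Q-(PQ)/\sigma|_0\le ChX .
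\end{equation}
The stencil of $L_h$ has entries $w_\nu=O(h^{-2})$ with zero sum, at offsets $|\nu|\le Ch$. So
\[
L_h(\sigma U)(x)-\sigma L_hU(x)=\sum_\nu w_\nu\big(\sigma(x+\nu)-\sigma(x)\big)\big(U(x+\nu)-U(x)\big)+U(x)L_h\sigma(x).
\]
The same formula holds for $D_i$. It follows that $\|\sL\widetilde U-\sigma\sL U\|_0+\|A_i\widetilde U-\sigma A_iU\|_0\le C\|U\|_1$. The values of $\sigma$ on a face and on the adjacent layers differ by $O(h)$, so also
\begin{equation}\label{eq-comm2}
h^{1/2}|R\widetilde U-\sigma RU|_0\le C(\|U\|_1+h\|U\|_2)\le CZ .
\end{equation}

\emph{Step 2: the interior equations.} The first component of \eqref{eq-A} and Step 1 give
\begin{equation}\label{eq-first}
\|\sL U+aW\|_0+\|\sL\widetilde U+\widetilde W\|_0\le CZ .
\end{equation}
Since $b=\beta a$, we get $\|M(b\overline V)+\beta\sL U\|_0\le CZ$. By Lemma~\ref{lem-trace}, $\|\beta\sL U\|_{-1}\le C\|U\|_1$. The second component of \eqref{eq-A} and the identity in \eqref{eq-key} now yield
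\begin{equation}\label{eq-second}
\|L_h\overline V\|_{-2}\le CZ,\qquad \|\gamma^*PQ-\sL W\|_{-2}\le CZ .
\end{equation}

\emph{Step 3: the boundary equation.} We test $r_3=\bh aQ-c_0\gamma U-\bh RU$ with $PQ$. By \eqref{eq-size} and \eqref{eq-comm1},
\[
\langle\bh aQ,PQ\rangle=\langle\bh\widetilde Q,(PQ)/\sigma\rangle\ge[\widetilde Q]^2-CXZ .
\]
By \eqref{eq-second} and then \eqref{eq-first},
\[
-\langle\gamma U,PQ\rangle=-(U,\gamma^*PQ)\ge-(\sL U,W)-CXZ\ge\|\widetilde W\|_0^2-CXZ .
\]
By \eqref{eq-size}--\eqref{eq-first} and the inequality in \eqref{eq-key},
\[
|\langle\bh RU,PQ\rangle|=|\langle\bh\sigma RU,(PQ)/\sigma\rangle|\le[R\widetilde U][\widetilde Q]+CXZ\le\sqrt3\,\|\widetilde W\|_0[\widetilde Q]+CXZ .
\]
Since $\sqrt3\,xy\le\frac32x^2+\frac12y^2$ and $c_0-\frac32\ge2$, these three bounds give
\begin{equation}\label{eq-coercive}
\tfrac12[\widetilde Q]^2+2\|\widetilde W\|_0^2\le\langle r_3,PQ\rangle+CXZ .
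\end{equation}

\emph{Step 4: recovery of the full norm.} Estimate \eqref{eq-first} gives $\|U\|_2\le C(\|W\|_0+Z)$. Lemma~\ref{lem-sep}, applied to $PQ$, and \eqref{eq-second} give
\[
|Q|_{-1/2}\le9|PQ|_{-1/2}\le C\big(\|W\|_0+Z+h^{1/2}|Q|_0\big).
\]
From $\sL V=\gamma^*TQ-L_h\overline V$ we get $\|V\|_0\le C(|Q|_{-1/2}+Z)$. Thus $X\le C(\|\widetilde W\|_0+[\widetilde Q]+Z)$. With \eqref{eq-coercive} and Young's inequality this gives $cX^2\le\langle r_3,PQ\rangle+CZ^2$. Finally, use $\|U\|_1^2\le X\|U\|_0$ and Young's inequality once more, and absorb $Ch^2X^2$ for small $h$.
\end{proof}

\subsection{Stability of the coupled system}

\begin{proof}[Proof of Lemma~\ref{lem-stab}]
\emph{The case $s=0$.} Suppose that the estimate fails. Then there are grids with $h\to0$ and vectors $\xi=(U,V,Q)$ such that $\|\xi\|_{X_0}=1$ and $\|\cA\xi\|_{Y_0}\to0$. Since $|\langle r_3,PQ\rangle|\le C|r_3|_{1/2}\to0$, Lemma~\ref{lem-garding} gives $\liminf\|U\|_0>0$.

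Identify each element of $\mathcal H$ or $\mathcal G$ with the sine polynomial that interpolates it. The discrete inner products then equal the $L^2$ inner products, and $\|U\|_2$ is uniformly equivalent to the $H^2$ norm. Let $\mathbb H^t$ be the space of facewise sine series on $\Gamma$ with $\sum|k|^{2t}|\hat p_k|^2<\infty$. Along a subsequence,
\[
U\rightharpoonup w\ \text{in }H^2\cap H^1_0(\Omega),\qquad V\rightharpoonup z\ \text{in }L^2(\Omega),\qquad Q\rightharpoonup p\ \text{in }\mathbb H^{-1/2}.
\]
By Rellich's theorem, $w\ne0$.

The third equation and \eqref{eq-size} give $c_0|\gamma U|_0\le|r_3|_0+Ch^{1/2}\to0$. Taylor's formula in the normal direction gives $\|\gamma U+\partial_nU\|_{L^2(\Gamma)}\le Ch^{1/2}\|U\|_{H^2}$. Hence $\partial_nw=0$ on $\Gamma$, that is, $w\in\mathcal V$.

Fix $k$. The eigenvalues of $\sM$ and $\sL$ on $e_k$ tend to $1$ and to the eigenvalue of $-\Delta$, respectively. Also $T\gamma e_k\to-\partial_ne_k$ in $\mathbb H^{1/2}$. For continuous $g$, the sine interpolant of $ge_k$ tends to $ge_k$ in $L^2$, because its coefficients and its squared norm are convergent Riemann sums. Since $\langle\bh^2gQ,\gamma e_k\rangle=O(h^{3/2})$, it follows that $(M(g\overline V),e_k)\to\int gze_k$. Testing the first two equations with $e_k$ and passing to the limit, we obtain $\Delta w=az$ and
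\begin{equation}\label{eq-limit}
\int_\Omega z(-\Delta\phi+b\phi)+\langle p,\partial_n\phi\rangle=0
\end{equation}
for every sine polynomial $\phi$.

On a box, sine polynomials are dense in $H^2\cap H^1_0$. Letting $h\to0$ in Lemma~\ref{lem-trace} shows that $\phi\mapsto\partial_n\phi$ is bounded from this space to $\mathbb H^{1/2}$. So \eqref{eq-limit} holds for all $\phi\in H^2\cap H^1_0$. For $\phi\in\mathcal V$ the boundary term vanishes. As $z=\alpha\Delta w$, condition \eqref{H} forces $w=0$, a contradiction.

\emph{Small $s$.} Let $\mathcal D=\operatorname{diag}(A^{1/2},A^{1/2},\Lambda)$, so that $\|\xi\|_{X_s}=\|\mathcal D^s\xi\|_{X_0}$ and $\|r\|_{Y_s}=\|\mathcal D^sr\|_{Y_0}$. On the complexified spaces, $\cA(\zeta)=\mathcal D^\zeta\cA\mathcal D^{-\zeta}$ is an entire function of $\zeta$. Imaginary powers of $\mathcal D$ are unitary on $X_0$ and $Y_0$. By \eqref{eq-bounded}, $\|\cA(\zeta)\|_{X_0\to Y_0}\le C$ for $|\zeta|\le1/4$. The Schwarz lemma gives $\|\cA(s)-\cA\|_{X_0\to Y_0}\le C|s|$. For $|s|\le s_0$, with $s_0$ small and independent of $h$, the case $s=0$ therefore implies
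\[
\|\xi\|_{X_s}=\|\mathcal D^s\xi\|_{X_0}\le C\|\cA(s)\mathcal D^s\xi\|_{Y_0}=C\|\cA\xi\|_{Y_s}.\qedhere
\]
\end{proof}

\subsection{Consistency and error estimates}

\begin{proof}[Proof of Lemma~\ref{lem-cons}]
Subtracting the scheme from the exact equations gives $r_1=L_hu-M\Delta u$ and $r_2=M\Delta v-L_hv$. We use the standard averaging technique; see \cite{JS}. Let $K_jg$ be the integral of $(1-|t|)g$ over $t\in(-1,1)$, with $x_j$ replaced by $x_j+th_j$ in $g$. Then $K_j\partial_j^2=D_j$. Put $K=\prod_jK_j$ and $K_i'=\prod_{j\ne i}K_j$.

The operators $M_iK_i-M$, $K-M$ and $M_i-K_i'$ annihilate cubic polynomials. They are local and uniformly bounded in the maximum norm. Each of them therefore maps $g\in C^4$ to a function of size $O(h^4\|g\|_{C^4})$. This bounds $r_1=\sum_i(M_iK_i-M)\partial_i^2u$.

Both $v$ and $\Delta v=bv-f$ have $C^4$ norm at most $C\cN$. Since $K\Delta v=\sum_iD_iK_i'v$,
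\[
-r_2=(K-M)\Delta v+\sum_iD_i\eta_i,\qquad \eta_i=(M_i-K_i')v=O(h^4\cN).
\]
Here $\eta_i$ is defined on every interior grid line in direction $i$, endpoints included. On each such line, subtract the affine function with the same endpoint values. This gives $\tilde\eta_i\in\mathcal H$ of size $O(h^4\cN)$ with $D_i\eta_i=-A_i\tilde\eta_i$. As $\|A_i\tilde\eta_i\|_{-2}\le\|\tilde\eta_i\|_0$, the bound for $r_2$ follows.

Finally, $6-\frac32\,2^k+\frac29\,3^k$ equals $\frac{85}{18},\frac{11}3,2,0,0,12$ for $k=0,\dots,5$. By Taylor's formula along the inward normal, the right side of \eqref{eq-briley} evaluated at $u$ is $\Delta u-\frac1{10}h_i^3\partial_n^5u+O(h^4\cN)$. Subtracting this from $aq=\Delta u$ and multiplying by $h_i$ gives the claim for $r_3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
By Lemma~\ref{lem-stab} the square matrix $\cA$ is injective, so the scheme has a unique solution. Let $E=(E^u,E^v,E^q)$. We estimate $\|\cA E\|_{Y_s}$ for $s=-s_0$, $0$ and $s_0$ by means of Lemma~\ref{lem-cons}.

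By \eqref{eq-inverse}, the components $r_1$ and $r_2$ contribute at most $Ch^{4-\max(s,0)}\cN$. The $O(h^5)$ part of $r_3$ contributes at most $Ch^{9/2-s}\cN$. To the leading part of $r_3$ we apply Lemma~\ref{lem-face}, since $\partial_n^5u$ is $C^1$ on each face. Lemma~\ref{lem-stab} now gives
\begin{equation}\label{eq-three}
\|E\|_{X_{-s_0}}\le Ch^4\cN,\qquad \|E\|_{X_0}\le Ch^4|\log h|^{1/2}\cN,\qquad \|E\|_{X_{s_0}}\le Ch^{4-s_0}\cN .
\end{equation}
The first bound controls $\|E^u\|_{2-s_0}$. It implies \eqref{eq-u}, because $2-s_0>3/2\ge d/2$. The second bound implies \eqref{eq-v}. The third bound and \eqref{eq-inverse} give
\[
|E^q|_0\le Ch^{s_0-1/2}|E^q|_{s_0-1/2}\le Ch^{7/2}\cN .\qedhere
\]
\end{proof}

\begin{remark}\label{rem-f}
Theorem~1 of \cite{LPQW} is stated for $u\in C^6$. Its proof uses a fourth-order truncation error for the $v$-equation, which Taylor's formula provides for $u\in C^8$. Our assumptions are weaker than the latter, and some condition beyond $u\in C^6$ is needed. Take $\alpha=1$, $\beta=0$, a fixed nonzero $w\in C_c^\infty(\Omega)$, and
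\[
u=h^2\big(w-\omega^{-4}\cos(\omega x_1)\,\Delta^2w\big),\qquad \omega=2\pi/h_1 .
\]
Then $\|u\|_{C^6}\le C$ and $\|f\|_{C^3}\le C/h$. All boundary data vanish, and $f=O(h^4)$ at the nodes. By Lemma~\ref{lem-stab}, the discrete solution is $O(h^4)$ in $X_0$. Hence $|E^q|_0=O(h^{7/2})$, while $\|E^u\|_\infty\ge ch^2$. In particular, $\|f\|_{C^4}$ cannot be replaced by $\|f\|_{C^3}$ in \eqref{eq-u}.
\end{remark}

\section{Accuracy and efficiency}

Numerical experiments with the scheme are reported in \cite{LPQW}. Here we complement them with lower bounds for the errors and an upper bound for the number of iterations.

\subsection{Sharpness of the convergence rates}

\begin{example}\label{ex-quintic}
Let $\alpha=1$, $\beta=0$ and $u=x_1^5$. Let $\Gamma$ be any union of faces that contains $F=\{x_1=0\}$.
\end{example}

\begin{theorem}\label{thm-sharp}
In Example~\ref{ex-quintic}, for all sufficiently small $h$,
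\[
\|E^u\|_\infty\ge ch^4,\qquad \|E^v\|_0\ge ch^4|\log h|^{1/2},\qquad |E^q|_0\ge ch^{7/2}.
\]
\end{theorem}

\begin{proof}
The proof of Lemma~\ref{lem-cons} shows that $r_1=r_2=0$ and that $r_3=-12h_1^4$ on $F$. Let $\mathbf 1$ be the indicator of $F$. For odd $k$ we have $\sum_{j=1}^{N-1}\sin(\pi kj/N)=\cot(\pi k/2N)$. Keep only the modes with $k_2$ odd, $k_2\le N_2/2$ and, if $d=3$, $k_3=1$. For $0\le t\le1$ this gives $|\mathbf 1|_t^2\ge c\sum k_2^{2t-2}$, with the sum over those $k_2$. Hence
\begin{equation}\label{eq-lower}
|r_3|_{1/4}\ge ch^4,\qquad |r_3|_{1/2}\ge ch^4|\log h|^{1/2},\qquad |r_3|_{3/4}\ge ch^{15/4}.
\end{equation}
On the other hand, $r_3=\bh E^q-BE^u$. By Lemma~\ref{lem-trace} and \eqref{eq-q},
\begin{equation}\label{eq-upper}
|r_3|_{s+1/2}\le C\big(h^{1/2-s}|E^q|_0+\|E^u\|_{s+2}\big)\le C\big(h^{4-s}+\|E^u\|_{s+2}\big),\qquad |s|\le1/4 .
\end{equation}

Taking $s=-1/4$ gives $\|E^u\|_{7/4}\ge ch^4$. By \eqref{eq-three}, $\|E^u\|_{2-s_0}\le Ch^4$. Since $0<7/4<2-s_0$, log-convexity forces $\|E^u\|_0\ge ch^4$. This proves the first claim.

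Taking $s=0$ gives $\|E^u\|_2\ge ch^4|\log h|^{1/2}$. The equation $r_1=0$ gives $\|E^u\|_2\le C(\|E^v\|_0+h^{1/2}|E^q|_0)$, and the last term is $O(h^4)$. This proves the second claim.

The equation $r_2=0$ reads $\sL E^v=\gamma^*TE^q$, so $\|E^v\|_{1/4}\le C|E^q|_{-1/4}$. Then $r_1=0$ and \eqref{eq-Mbound} give $\|E^u\|_{9/4}\le C|E^q|_{-1/4}$. By \eqref{eq-bounded} and \eqref{eq-lower}, $|E^q|_{-1/4}\ge ch^{15/4}$. Define $\vartheta\in(0,1)$ by $(1-\vartheta)(\frac12-s_0)=\frac14$. Log-convexity and \eqref{eq-three} give
\[
ch^{15/4}\le|E^q|_{s_0-1/2}^{1-\vartheta}\,|E^q|_0^\vartheta\le Ch^{\frac72(1-\vartheta)+\frac14}\,|E^q|_0^\vartheta .
\]
This is the third claim.
\end{proof}

\subsection{A wider boundary formula}

The logarithm in \eqref{eq-v} comes only from the term $\partial_n^5u$ in the boundary residual. The next one-sided formula of the same family eliminates this term.

\begin{corollary}\label{cor-wide}
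Replace \eqref{eq-briley} by
\[
aQ=\frac1{h_i^2}\Big(-\frac{415}{72}U_0+8U_1-3U_2+\frac89U_3-\frac18U_4\Big)+\frac{25}{6h_i}g_N+\sum_{j\ne i}\partial_j^2g_D .
\]
Under the assumptions of Theorem~\ref{thm-main}, the modified scheme is uniquely solvable for $h\le h_0$, and
\[
\|E^u\|_\infty+\|E^u\|_2+\|E^v\|_0\le Ch^4\cN .
\]
\end{corollary}

\begin{proof}
Now $B=8\gamma_1-3\gamma_2+\frac89\gamma_3-\frac18\gamma_4$. It satisfies \eqref{eq-B} with
\[
(c_0,c_1,c_2,c_3)=\Big(\frac{25}6,\frac{115}{72},-\frac{23}{36},\frac18\Big),\qquad c_1^2+c_2^2+c_3^2=\frac{15422}{5184}<3 .
\]
So Lemma~\ref{lem-stab} remains valid. The formula is exact for polynomials of degree five. Hence $r_3=O(h^5\cN)$ and $|r_3|_{1/2}\le Ch^{9/2}\cN$, while $r_1$ and $r_2$ are unchanged. Apply Lemma~\ref{lem-stab} with $s=0$.
\end{proof}

\subsection{Iteration counts and computational cost}

The solver of \cite{LPQW} eliminates $U$ and $V$, so it needs the two subproblems to be well posed. We therefore assume that \eqref{H} holds also with $\Gamma$ replaced by the empty set. This is equivalent to unique solvability of the Dirichlet problem for $-\Delta+b$.

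For $Q\in\mathcal G$, let $U(Q)$ and $V(Q)$ make the first two components of \eqref{eq-A} vanish, and let $SQ$ be the third component. Up to a diagonal scaling, $S$ is the Schur complement of \cite{LPQW}. The scheme reduces to a system $SQ=\mathbf b$, which we precondition as
\begin{equation}\label{eq-prec}
\cT y=\Lambda^{1/2}P\mathbf b,\qquad \cT=\Lambda^{1/2}PS\Lambda^{1/2},\qquad Q=\Lambda^{1/2}y .
\end{equation}
The preconditioner requires only sine transforms on the faces.

\begin{theorem}\label{thm-gmres}
Assume \eqref{H} both for $\Gamma$ and for the empty set, and let $h\le h_0$. Then $\|\cT\|+\|\cT^{-1}\|\le C$ on $(\mathcal G,\langle\cdot,\cdot\rangle)$. There is $\theta<1$, independent of $h$, such that the residuals of non-restarted GMRES for \eqref{eq-prec}, in this inner product and in exact arithmetic, satisfy
\[
|\varrho_k|_0\le C\theta^k|\varrho_0|_0 .
\]
If $u$ and $f$ are as in Theorem~\ref{thm-main}, then $O(|\log h|)$ steps from $y=0$ give an approximation that satisfies \eqref{eq-u}--\eqref{eq-q}. On $n$ grid points the total cost is $O(n\log n)$ if $\alpha$ and $\beta$ are constant, and $O(n\log^2n)$ if $\beta/\alpha$ is constant.
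\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem-stab} with no clamped faces, moving the terms with $Q$ to the right-hand side and bounding them by \eqref{eq-bounded}. After decreasing $s_0$ if necessary, we see that $S$ is well defined and
\begin{equation}\label{eq-sub}
\|U(Q)\|_{s+2}+\|V(Q)\|_s\le C|Q|_{s-1/2},\qquad |s|\le s_0 .
\end{equation}
With \eqref{eq-bounded} and Lemma~\ref{lem-stab}, this gives $c|Q|_{-1/2}\le|SQ|_{1/2}\le C|Q|_{-1/2}$. The bounds for $\cT$ and $\cT^{-1}$ follow.

Lemma~\ref{lem-garding} and \eqref{eq-sub} with $s=-s_0$ give
\[
\langle\cT y,y\rangle=\langle SQ,PQ\rangle\ge c|y|_0^2-C_1|y|_{-s_0}^2 .
\]
So $G=\cT+C_1\Lambda^{-2s_0}$ is uniformly bounded and coercive. Thus $\|I-\omega G\|\le\theta_0<1$ for some fixed $\omega>0$, and each GMRES step for $G$ reduces the residual by the factor $\theta_0$ or better.

We now use a theorem of Blechta \cite{Blechta}. If $G$ has this reduction property and $\cT$ is an invertible compact perturbation of $G$, then the GMRES residuals for $\cT$ satisfy
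\[
|\varrho_k|_0\le|\varrho_0|_0\prod_{j=1}^k\Big(\theta_0+(1+\theta_0)\|\cT^{-1}\|\,\sigma_j(\cT-G)\Big),
\]
where $\sigma_j$ denotes the $j$th largest singular value. At most $C\mu^{d-1}$ eigenvalues of $\Lambda$ lie below $\mu$, so $\sigma_j(\cT-G)\le Cj^{-2s_0/(d-1)}$. All factors in the product are therefore bounded. Beyond an index independent of $h$, they are at most $\theta=(1+\theta_0)/2$. This proves the residual bound.

By \eqref{eq-q}, the solution of the scheme satisfies $|Q|_{-1/2}\le C\cN$. Once $\theta^k\le h^4$, the iterate $Q^k$ satisfies $|Q^k-Q|_{-1/2}\le Ch^4\cN$. By \eqref{eq-sub} and \eqref{eq-inverse}, this perturbation preserves \eqref{eq-u}--\eqref{eq-q}.

If $b$ is constant, both subproblems are solved by fast sine transforms, and one step costs $O(n\log n)$. If $a$ is constant too, the whole iteration can be carried out in sine coordinates, in the spirit of \cite{Bjorstad}. There $\sL,\sM,T,P,\Lambda$ are diagonal, and $\gamma_m$ and $\gamma^*$ cost $O(n)$. One step then costs $O(n)$, and transforms are needed only at the beginning and at the end. In both cases orthogonalization adds $O(n^{1-1/d}\log^2n)$ operations in total.
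\end{proof}

\section{Conclusions}

For uniquely solvable problems with $u\in C^6(\overline\Omega)$ and $\alpha,\beta,f\in C^4(\overline\Omega)$, the augmented HOC scheme is fourth-order accurate in the maximum norm on fine grids of bounded aspect ratio. The order $7/2$ assumed in \cite{LPQW} for the augmented variable is correct and sharp, and it does not limit the accuracy of $u$. The same stability estimate gives a mesh-independent GMRES rate when the subproblems are well posed.

Our results do not cover solutions with corner singularities. The constants are not shown to be uniform as $\alpha\to0$ or as the wavenumber grows, and the threshold $h_0$ is not explicit because it comes from a compactness argument.

\appendix
\section{Proofs of Auxiliary Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem-trace}]
Fix a face $F$ and a sine mode on it, with $\Lambda$-eigenvalue $\lambda$. Let $\hat\Phi_k$, $1\le k<N_i$, be the coefficients of $\Phi$ that belong to this mode. Let $\mu_k^2$ be the eigenvalues of $A_i$, so that $\mu_k\ge ck$. Since $|\sin(\pi km/N_i)|\le Ch_i\mu_k$, the corresponding coefficient $\hat g$ of $\gamma_m\Phi$ satisfies $|\hat g|\le C\sum_k\mu_k|\hat\Phi_k|$.

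For $7/4\le t\le9/4$ and any $\nu>0$, comparison with an integral gives $\sum_{k\ge1}(\mu_k^2+\nu^2)^{1-t}\le C\nu^{3-2t}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq-mode}
|\hat g|^2\le C\nu^{3-2t}\sum_k(\mu_k^2+\nu^2)^t|\hat\Phi_k|^2 .
\end{equation}
Take $t=s+2$ and $\nu=\lambda$, multiply by $\lambda^{2s+1}$, and sum over the modes and faces. This proves the first estimate. The second follows by duality from the first with $-s$ in place of $s$.

The multiplier bound is clear for $t=0$. It follows from the product rule for differences for $t=1$, and from duality for $t=-1$. Interpolation gives the remaining $t$.
\end{proof}

For the next proof we record \eqref{eq-mode} with $t=2$ and $\nu=\lambda/\kappa$, where $\kappa\ge1$. On a single face $F$ with normal direction $i$ it gives
\begin{equation}\label{eq-aniso}
\big|(\gamma\Phi)|_F\big|_{1/2}^2\le C\big(\kappa\|A_i\Phi\|_0^2+\kappa^{-3}\|\Phi\|_2^2\big).
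\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem-sep}]
Let $\kappa\ge1$ be a large parameter; the constants $C$ below do not depend on it. To a face mode with $\Lambda$-eigenvalue $\lambda$ attach the width $\delta=1/(\kappa\lambda)$. For large $\kappa$, all widths are at most $\frac12\min_j\ell_j$. Let $Q'$ be the part of $Q$ made of the modes with $\delta\ge2h$. Then
\begin{equation}\label{eq-high}
|Q-Q'|_{-1/2}\le(2\kappa h)^{1/2}|Q|_0 .
\end{equation}

Put $g=\Lambda^{-1}Q'$, so that $|g|_{1/2}=|Q'|_{-1/2}$. We construct an approximate lifting of $g$. Let $x$ be the distance to a face $F$, and define
\[
\phi_\delta(x)=x\,(1-x/\delta)_+^2\,(1-h_i/\delta)^{-2}.
\]
This function is $C^{1,1}$ for $x\ge0$ and vanishes for $x\ge\delta$. It satisfies $\phi_\delta(0)=0$, $\phi_\delta(h_i)=h_i$, $|\phi_\delta|\le4\delta$ and $|\phi_\delta''|\le C/\delta$. In the one-dimensional discrete $L^2$ norm, therefore, $\|\phi_\delta\|^2\le C\delta^3$ and $\|A_i\phi_\delta\|^2\le C/\delta$.

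Define $\Phi^F\in\mathcal H$ by multiplying each mode of $g|_F$ by its own profile $\phi_\delta$. By orthogonality of the modes,
\[
\|A_i\Phi^F\|_0^2\le C\kappa|g|_{1/2}^2,\qquad \|A_j\Phi^F\|_0^2\le C\kappa^{-3}|g|_{1/2}^2\quad(j\ne i).
\]
Moreover, $\gamma\Phi^F$ equals $g$ on $F$ and vanishes on the opposite face. On a face with normal direction $j\neq i$, inequality \eqref{eq-aniso} bounds its squared $|\cdot|_{1/2}$ norm by $C\kappa^{-2}|g|_{1/2}^2$. Thus $\Phi=\sum_{F\subset\Gamma}\Phi^F$ satisfies
\[
\|\Phi\|_2\le C\kappa^{1/2}|g|_{1/2},\qquad |\gamma\Phi-g|_{1/2}\le C\kappa^{-1}|g|_{1/2}.
\]
It follows that
\[
|Q'|_{-1/2}^2=\langle Q,g\rangle=(\gamma^*Q,\Phi)-\langle Q,\gamma\Phi-g\rangle\le C\big(\kappa^{1/2}\|\gamma^*Q\|_{-2}+\kappa^{-1}|Q|_{-1/2}\big)|Q'|_{-1/2}.
\]
Combine this with \eqref{eq-high}, and fix $\kappa$ so large that $C\kappa^{-1}\le1/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-face}]
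Work on one face $F$. For $c\le\mu\le C/h$, put $\chi=\min\{1,\mu\operatorname{dist}(\cdot,\partial F)\}$. The interior nodes of $F$ within distance $1/\mu$ of $\partial F$ have total weight at most $C/\mu$. Hence
\[
|(1-\chi)\psi|_0^2\le C/\mu,\qquad |\chi\psi|_1^2\le C\big(1+\mu^2(\mu^{-1}+h)\big)\le C\mu .
\]
So the part of $\psi$ made of the modes with $\lambda\ge\mu$ has squared $L^2$ norm at most $C/\mu$. For $0\le t\le1$ we obtain $|\psi|_t^2\le C\sum_\mu\mu^{2t-1}$, where $\mu$ runs over the powers of two between $c$ and $C/h$. The three estimates follow by summation.
\end{proof}

\end{document}
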